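# Periodic Timed I/O Automata Form the Largest Decidable Theory of Tame, Preemptible Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The specification theory of Timed I/O Automata is defined for arbitrary deterministic timed transition systems, but its algorithms apply only to automata. We determine how far they can be extended. Call a specification *tame* if the timing constraint of each finite action sequence, over bounded time, is definable in an o-minimal expansion of the real field. This allows polynomial guards, linear differential equations and arbitrary discrete data. We add one tame specification to the automata and close under conjunction, composition, quotient, pruning, renaming, restart, and suspension for one time unit. We prove that consistency, and likewise refinement, remains decidable if and only if the added specification is equivalent to a Timed I/O Automaton with rational constants and periodic clock constraints. We also classify clock constraints. Adding an o-minimal guard and its negation to timed automata, with no bound on the number of clocks, keeps reachability decidable if and only if the guard is a Boolean combination of rational difference constraints.

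## 1 Introduction

A specification theory lets a designer compare components by refinement, combine them by conjunction and parallel composition, and compute a missing component by quotient. To be useful in a tool, its specifications must be closed under these operators, and consistency and refinement must be decidable.

David et al. [2] and Goorden et al. [1] built such a theory for real time. It has two levels: the operators and their laws concern Timed I/O Transition Systems (TIOTSs), while the algorithms concern Timed I/O Automata (TIOAs). Section 3 of [1] observes that the theory is sound for TIOTSs that no automaton represents, but that no way of handling them automatically is known. We ask whether there can be one.

Extensions of timed automata [3] have mostly been examined one family at a time. Diagonal and periodic constraints preserve decidability [9, 10]. Additive constraints destroy it [3, 4], already with three clocks [5]. So do irrational constants [6], stopwatches and skewed clocks [7], and several kinds of update [8]. These results leave open whether some other feature could support a larger decidable theory.

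Without time, general answers exist. Zetzsche, Kuske and Lohrey [11] show that any non-regular language generates the arithmetical hierarchy under Boolean operations and rational transductions. Bojańczyk et al. [12] prove undecidability for monadic second-order logic extended by any non-regular ω-language with a neutral letter. Both results use projection together with complement. For timed automata that combination is already undecidable [3], so it cannot distinguish them from their extensions. The operators of [1] can: they preserve determinism, the quotient supplies negation, and consistency supplies alternation.

*Maximality.* We add renaming and two forms of preemption, in the spirit of [15]: a component can be restarted, or suspended for one time unit. Suspension plays a role similar to that of the neutral letter. We show that a tame specification generates a decidable theory exactly when it is equivalent to a TIOA with rational constants that may read its clocks modulo constants (Theorem 1). Nothing is assumed about its state space, its syntax or its computability.

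*Timing constraints.* If one timing constraint of a tame specification is not a Boolean combination of rational difference constraints, then refinement is undecidable even without suspension or pruning (Theorem 2). This gives a dichotomy for all o-minimal guards, used positively and negatively (Corollary 2). Additive guards, irrational constants and nonlinear guards are all instances. We do not optimize the number of clocks.

*Memory.* With both forms of preemption, decidability forces all states to be reached, up to equivalence, and distinguished in boundedly many steps (Theorem 3). Together with the restriction on timing constraints, this yields a finite automaton (Theorem 4).

*Ideas taken from earlier work.* Myhill–Nerode classes serve as counter values in [11]. Our comparison of ranks by a race is a game form of stage comparison [19]. Clock wrapping appears in [7], and counter simulation without equality tests in [18]. Theorem 4 uses time automorphisms and least supports as in the machine-independent characterization of Bojańczyk and Lasota [13]; see also [14]. There, invariance and orbit-finiteness are hypotheses. Here they are derived from decidability.

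*Structure of the paper.* Section 2 gives an example, and Section 3 the definitions and the main theorem. Section 4 turns the operators into a small programming language. Sections 5 and 6 treat timing constraints and memory, and Section 7 concludes. Two automata constructions are deferred to Appendix A.

## 2 Motivating Example

The university of [1] contains a coffee machine and an administration. Consider three attempts to make them more realistic.

First, let the machine serve only in the first half of every hour. This needs the guard $(x \bmod 60)<30$. All operators remain computable, and consistency and refinement remain decidable.

Second, let the water cool. A machine that has been idle from $t_0$ and receives a coin at $t_1$ may serve coffee at $t_2$ only if $t_2-t_1\ge 1-e^{-(t_1-t_0)}$. By restarting this machine, an ordinary automaton can repeatedly find out on which side of a curve a point lies. We will see that this suffices to count.

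Third, let the administration hand out one coin for each unspent grant. Its timing constraints are trivial, but telling $n$ unspent grants from $n+1$ takes $n+1$ steps. Two players can compare such numbers by a race, and this again suffices to count.

We show that these are the only three phenomena. Every tame specification is harmless like the first, has a forbidden timing constraint like the second, or needs unboundedly many steps like the third.

## 3 Specifications and preemption

We first recall the theory of [1].

**Definition 1.** A *TIOTS* has a set of states, an initial state, a finite alphabet split into inputs and outputs, and transitions labelled by actions or by delays in $\mathbb R_{\ge0}$. The delay $0$ is a self-loop, and a delay $d+d'$ is exactly a delay $d$ followed by a delay $d'$. A *specification* is a deterministic TIOTS in which all inputs are always enabled. It is an *implementation* if no state enables both an output and a positive delay, and every state can either delay indefinitely or delay until an output is enabled.

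Only reachable states are considered. A *timed word* is a sequence $d_0a_1d_1\cdots a_nd_n$ of delays and actions, and concatenation adds adjacent delays. The words that label runs of $S$ form the set $\mathrm{tr}(S)$. Specifications over the same alphabet are *equivalent* if they have the same traces.

Refinement $S\le T$ is alternating simulation. Over a common alphabet, determinism and input-enabledness make it the inclusion $\mathrm{tr}(S)\subseteq\mathrm{tr}(T)$. The unequal alphabets permitted in [1] reduce to this case by adding self-loops. A specification is *consistent* if an implementation refines it. We write $\bot$ for a state that has input loops, no outputs and no positive delay.

The operators are as follows.

- The conjunction $S\wedge T$ and the composition $S\parallel T$ synchronize on delays and shared actions, and interleave the other actions. In a conjunction, a shared action has the same type on both sides. In a composition, the output alphabets are disjoint, and an output of either side is an output.
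- The quotient $T\backslash\!\backslash S$ requires that no output of $S$ is an input of $T$. Its inputs are the inputs of $T$ and the outputs of $S$, and the remaining actions are outputs. It has the product transitions. In addition, an output of $S$ or a delay that $S$ refuses leads to a *universal* state, which allows everything. A shared output that $S$ allows and $T$ refuses leads to $\bot$.
- The pruning $S^\Delta$ keeps the states from which $S$ is consistent. We set $S^\Delta=\bot$ if $S$ is inconsistent.

In quotients and prunings we keep a delay only if all shorter delays are kept. This ensures additivity and does not change the implementations.

**Definition 2.** Let $S$ be a specification with state set $Q$.

- Its *restart* $S^{\mathsf r}$ has a fresh input $\mathsf{restart}$, which leads from every state to the initial state.
- Its *suspension* $S^{\mathsf h}$ has states $(q,r)\in Q\times[0,1]$, initially with $r=0$. In $(q,0)$ the actions of $S$ behave as in $q$, and a fresh input $\mathsf{hold}$ leads to $(q,1)$. While $r>0$, inputs are ignored and outputs are disabled. A delay $d$ leads to $(q,r-d)$ if $d\le r$, and to $(q',0)$ if $d>r$ and $q\xrightarrow{d-r}q'$.

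Suspension lasts a whole time unit, so it does not create a stopwatch.

As in [1], a TIOA has finitely many locations and clocks, edges with guards and resets, and invariants that must hold throughout each delay. Guards and invariants are Boolean combinations of atoms $x\prec c$, where ${\prec}\in\{<,\le,=,\ge,>\}$. We allow $c\in\mathbb Q$, and all our automata denote specifications. An *expression over $B$* is built from a specification $B$ and TIOAs by the operators above and injective renaming of actions.

**Definition 3.** For $\alpha=a_1\cdots a_n$ and $H\in\mathbb N$, the *timing constraint* $X_{\alpha,H}$ of $B$ is the set of real tuples $t_0\le\dots\le t_{n+1}\le t_0+H$ with
$$(t_1-t_0)\,a_1\,(t_2-t_1)\cdots a_n\,(t_{n+1}-t_n)\in\mathrm{tr}(B).$$
A subset of $\mathbb R^n$ is *tame* if it is definable, with parameters, in an o-minimal expansion of the real field. It is *zonal* if it is a finite Boolean combination of constraints $t_i-t_j\prec c$ with $c\in\mathbb Q$. A specification is *tame* if all its timing constraints are.

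Semialgebraic sets are tame, as are sets defined with the exponential and restricted analytic functions [17]. Hence deterministic hybrid automata with linear differential equations and semialgebraic guards, invariants and updates are tame. They remain so when extended with counters, stacks or queues.

**Definition 4.** A *periodic TIOA* may also use atoms $(x\bmod e)\prec c$ and $(x\bmod e)\prec(y\bmod e)$, for rationals $c$ and $e>0$.

**Theorem 1.** *For a tame specification $B$, the following are equivalent.*

1. *$B$ is equivalent to a periodic TIOA.*
2. *Consistency of expressions over $B$ is decidable.*
3. *Refinement between expressions over $B$ is decidable.*

*If they fail, the halting problem reduces to inconsistency of expressions without pruning.*

Here $B$ is fixed, so a reduction may depend on finitely many constants associated with it. All our reductions start from the halting problem for two-counter machines with initially empty counters [20].

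**Corollary 1.** *Suppose a class of finitely described tame specifications effectively contains the TIOAs and is effectively closed, up to equivalence, under conjunction, composition, quotient, renaming, restart and suspension. If its consistency problem is decidable, then each member is equivalent to a periodic TIOA. The periodic TIOAs form such a class.*

The positive half rests on the region construction and is proved in Appendix A.1.

**Lemma 1.** *Periodic TIOAs are effectively closed, up to equivalence, under all the operators. Their consistency and refinement problems are decidable.*

We will use a normal form. Let $1/h$ be a positive integer, and let $z$ be a clock that every edge resets. The *view* of a valuation consists of $\lfloor z/h\rfloor$ and the ordering, with equalities, of $0$ and the clock values modulo $h$. A *table* is an automaton whose guards and invariants depend only on the view, and depend ultimately periodically on $\lfloor z/h\rfloor$. Such conditions are expressible by the atoms of Definition 4, so every table is a periodic TIOA.

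## 4 Quotient and programs

From now on, fix $B$ with alphabet $\Sigma$ and put $L=\mathrm{tr}(B)$. Two quotients turn $B$ into a device that answers membership questions.

**Lemma 2.** *There is an expression $M$, using only quotient, renaming and conjunction, with inputs $\Sigma\cup\{\mathsf{ask}\}$ and outputs $\mathsf{yes}$ and $\mathsf{no}$. It allows all delays. After a timed word $w$ over $\Sigma$ followed by $\mathsf{ask}$, exactly one output is enabled, and it is $\mathsf{yes}$ iff $w\in L$.*

*Proof.* Let $T$ have one location, no invariant, the alphabet of $B$ with a loop for each action, and an extra output $\mathsf{no}$ that is never enabled. Then $N=T\backslash\!\backslash B$ has inputs $\Sigma$ and allows all delays. After $w$ it is universal iff $w\notin L$, and only then does it enable $\mathsf{no}$.

Let $N_1$ be $N$ with $\mathsf{no}$ renamed to $\mathsf{ask}$. Let $T'$ have one location, no invariant, inputs $\Sigma$, outputs $\mathsf{ask}$ and $\mathsf{yes}$, and loops for all actions except $\mathsf{yes}$. After $w\,\mathsf{ask}$, the quotient $N'=T'\backslash\!\backslash N_1$ is universal iff $N_1$ refused $\mathsf{ask}$, that is, iff $w\in L$. Take $M=N\wedge N'$. ∎

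We operate copies of $M$ by programs for two players. *Prover* (she) stands for the environment, and *Refuter* (he) for the implementation. A set $X\subseteq\mathbb R^n$ is *invariant* if it is preserved by adding the same real to all coordinates. Timing constraints are invariant.

**Definition 5.** A *program* has finite control and finitely many variables. These range over a bounded interval $I=[a,b)$ with integer endpoints, and start at $a$. An instruction can

- let a named player choose the next instruction from a finite list, or choose a new value for a variable;
- branch on $x\prec c$ or $x-y\prec c$, with $c\in\mathbb Q$;
- accept or reject.

Prover wins the plays that accept. Refuter wins all others, including infinite plays.

In an *$X$-program*, for an invariant set $X$, only Prover makes choices, and one may also branch on membership of a tuple of variables in $X$.

A *box program* has $I=[0,1)$ and finitely many *boxes*. Box $j$ contains a timed word $w_j$ and a *phase* $\varphi_j\in I$, which tests may read. There are four further instructions:

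- $\mathrm{start}(j,x)$ makes $w_j$ empty and sets $\varphi_j=x$;
- $\mathrm{feed}(j,a)$ appends $a\in\Sigma$ to $w_j$;
- $\mathrm{run}(j,x)$ appends the delay $d\in(0,1]$ with $\varphi_j+d\equiv x\pmod 1$, and sets $\varphi_j=x$;
- $\mathrm{ask}(j)$ branches on $w_j\in L$.

A box is started before it is used, and is not used after it has been asked.

For a specification $S$, write $\widehat S=D\parallel S$. Here $D$ has one location and no invariant, and its actions are the inputs of $S$, taken as always enabled outputs. Thus $\widehat S$ is $S$ with every action made an output.

**Lemma 3.** *Let $\Pi$ be a box program with $k$ boxes, or an $X$-program for a timing constraint $X$ of $B$. One can compute a TIOA $C$ with an output $\mathsf{win}$ such that the following holds. Put*
$$E_\Pi=C\wedge M_1\wedge\dots\wedge M_k\qquad\text{or}\qquad E_\Pi=C\wedge\widehat{M^{\mathsf r}},$$
*respectively, where the $M_j$ are disjointly renamed copies of $\widehat{(M^{\mathsf h})^{\mathsf r}}$. If Prover has a winning strategy, then $E_\Pi$ is inconsistent. If Refuter has one, then $E_\Pi$ is consistent. For an $X$-program, Prover can win iff some trace of $E_\Pi$ contains $\mathsf{win}$.*

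The automaton stores each variable as the phase of a clock and keeps idle boxes suspended. Appendix A.2 gives the construction.

## 5 Refinement and timing constraints

**Theorem 2.** *Let $B$ be tame, with a timing constraint that is not zonal. Then the halting problem reduces to inconsistency, and to failure of refinement, for expressions over $B$ that use neither suspension nor pruning.*

We first extract a smooth function from the constraint, then obtain maps with long orbits, and finally count along these orbits. In Lemmas 4–6, $X\subseteq\mathbb R^n$ is any tame invariant set that is not zonal.

We use the following facts about sets definable in an o-minimal expansion of the real field [16, Chapters 3, 4 and 7].

- Finitely many definable sets admit a common finite decomposition into $C^1$ cells. After a permutation of coordinates, a $k$-dimensional cell is the graph of a $C^1$ map on an open subset of $\mathbb R^k$.
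- For nonempty $Z$ we have $\dim(\overline Z\setminus Z)<\dim Z$. The boundary of a definable subset of $\mathbb R^n$ has dimension less than $n$.
- A definable real function on a $k$-dimensional set has only finitely many fibres of dimension $k$.

A relation on a bounded range is *certifiable* if there is a loop-free fragment of an $X$-program that Prover can pass exactly when the relation holds. Such relations are closed under conjunction, disjunction, bounded existential quantification, substitution of rationals, and rational shifts of arguments.

**Lemma 4.** *There are an open box $U\subseteq\mathbb R^k$ with rational corners and a bounded $C^1$ function $f:U\to\mathbb R$ such that*

1. *$\sum_i\partial_i f=1$;*
2. *on no nonempty open set does $f$ equal $y_i+c$ with $c\in\mathbb Q$;*
3. *$z<f(y)$ and $z>f(y)$ are certifiable, for $y\in U$ and bounded $z$.*

*Proof.* We use induction on $n$. For $n=1$ every invariant set is zonal, so there is nothing to prove. Call $\{t_i-t_j=c\}$, with $i\ne j$ and $c\in\mathbb Q$, a *rational hyperplane*. The section of $X$ by such a hyperplane is a tame invariant subset of $\mathbb R^{n-1}$, and $X$-programs can test membership in it. By induction we may therefore assume that all these sections are zonal.

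The boundary $\partial X$ is not contained in any finite union $A$ of rational hyperplanes. Otherwise each connected component of the complement of $A$ would lie inside or outside $X$. These components are zonal, as is $X\cap A$, so $X$ would be zonal.

Choose such a union $A$ to minimize the dimension $k$ of the nonempty set $Y=\partial X\setminus A$. Only finitely many rational hyperplanes meet $Y$ in dimension $k$. Add them to $A$. By minimality the dimension is still $k$, and now no rational hyperplane meets $Y$ in dimension $k$. As $Y$ is invariant and lies in $\partial X$, we have $1\le k<n$.

Take a cell decomposition compatible with $X$ and $Y$, and a $k$-dimensional cell $Z\subseteq Y$. The closures of the other cells of $Y$ meet $Z$ in smaller dimension, so some $p\in Z$ avoids them. Since $A$ is closed, $\partial X$ coincides with $Z$ near $p$. After permuting coordinates, we obtain open boxes $U$ and $V$ with rational corners such that $\partial X\cap(U\times V)$ is the graph of a $C^1$ map $F:U\to V$ and is contained in $Z$. In particular, this graph lies entirely inside or entirely outside $X$.

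Let $f$ be the first coordinate of $F$. Invariance gives $f(y_1+r,\dots,y_k+r)=f(y)+r$ for small $r$, which proves 1. The choice of $A$ proves 2.

For 3, note that membership in $X$ is constant on each connected component of $U\times V$ minus the graph. Suppose it is the same on all of them. The graph belongs to $\partial X$, so it must have the opposite membership. Prover can then guess $F(y)$ and have her guess checked, which certifies both inequalities.

Otherwise the graph disconnects the box, so $k=n-1$. One of $X$ and its complement then cuts out $\{z'>f(y)\}$ or $\{z'\ge f(y)\}$ in the box. In either case, $z>f(y)$ holds iff some $z'\in V$ with $z'<z$ passes this test. The opposite test certifies $z<f(y)$ in the same way. ∎

For a partial map $g$ and closed intervals $A$ and $A'$, write $g(A)\Subset A'$ if $g$ is defined on all of $A$ and maps it into the interior of $A'$.

**Lemma 5.** *There is a family of homeomorphisms $g$ between open subsets of a bounded rational open interval $J$, indexed by at most two real parameters from a bounded rational interval, such that*

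1. *for closed intervals $A,A'\subseteq J$, the relations $g(A)\Subset A'$ and $g^{-1}(A)\Subset A'$ are certifiable in the parameters and endpoints;*
2. *for every $N$, there are $g$ and $y_0$ such that $y_0,g(y_0),\dots,g^N(y_0)$ are defined and distinct.*

*Proof.* Take $f$ from Lemma 4, and write $A=[a,b]$ and $A'=[a',b']$.

*Case 1: at each point only one partial derivative of $f$ is nonzero.* That derivative equals $1$. By continuity $f=y_i+\theta$ on $U$ for some $i$, and $\theta$ is irrational. Using finitely many rational shifts, Prover can certify $z-y<\theta$ and $z-y>\theta$ on any bounded range. We may likewise assume $0<\theta<1$.

Let $J=(0,1)$ and $g(y)=(y+\theta)\bmod 1$ for $y\neq1-\theta$. Then $g(A)\Subset A'$ holds iff, for some $e\in\{0,1\}$,
$$a'<a+\theta-e\quad\text{and}\quad b+\theta-e<b'.$$
For the inverse, replace $\theta-e$ by $e-\theta$. The orbit of $1/2$ is defined forever and never repeats.

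*Case 2: two partial derivatives are nonzero at some point.* Fix the other coordinates at nearby rationals. This gives a function $f(y,s)$ on a rational open rectangle $J\times J'$ on which both partial derivatives have constant nonzero sign. For parameters $s,s'\in J'$, define $g$ by
$$f(g(y),s')=f(y,s).$$
This is an increasing homeomorphism between open, possibly empty, subintervals of $J$. Exchanging $s$ and $s'$ gives its inverse.

If $f$ increases in $y$, the intermediate value theorem shows that $g(A)\Subset A'$ iff
$$f(a',s')<f(a,s)\quad\text{and}\quad f(b,s)<f(b',s').$$
If $f$ decreases in $y$, both inequalities are reversed. Prover certifies each inequality by guessing a number strictly between its two sides.

For $s\ne s'$ the map $g$ has no fixed point, so its orbits are strictly monotone. Fix $y_0$ and $s$. As $s'\to s$, the map $g$ tends to the identity uniformly on a compact neighbourhood of $y_0$. Hence $N$ iterates are defined once $s'$ is close enough to $s$. ∎

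Prover may be unable to certify an exact value of $g$. The next simulation needs only enclosing intervals.

**Lemma 6.** *From a two-counter machine one can compute an $X$-program that Prover can win iff the machine halts.*

*Proof.* Prover first chooses the parameters of $g$, a point $y_0\in J$, and a closed interval $W\subseteq J$ containing $y_0$. Write $y_c=g^c(y_0)$. Each counter is represented by a closed interval $A\subseteq J$, initially $[y_0,y_0]$. The program follows the machine, and Prover chooses the branch at each zero test.

- To increment, she chooses $A'$, certifies $g(A)\Subset A'$ and $A'\cap W=\emptyset$, and replaces $A$ by $A'$.
- To take the zero branch, she certifies $A\subseteq W$.
- To take the nonzero branch and decrement, she certifies $A\cap W=\emptyset$. She then chooses $A'$, certifies $g^{-1}(A)\Subset A'$, and replaces $A$ by $A'$.

A failed check rejects, and the halting instruction accepts.

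Whatever Prover does, the following holds until she is rejected: if the counter has value $c$, then $y_0,\dots,y_c$ are defined, $y_c\in A$, and $y_1,\dots,y_c\notin W$. Indeed, under this invariant $A\subseteq W$ forces $c=0$ and $A\cap W=\emptyset$ forces $c>0$, and each operation preserves it. Acceptance therefore implies halting.

Conversely, suppose the machine halts in $N$ steps. Prover chooses $g$ and $y_0$ by Lemma 5, and a closed neighbourhood $W$ of $y_0$ that excludes $y_1,\dots,y_N$. Going backwards through the run, continuity lets her choose a closed neighbourhood of each required $y_c$ small enough for all the checks that involve it. Playing these intervals, she wins. ∎

*Proof of Theorem 2.* Apply Lemma 6 to the non-zonal timing constraint, and then Lemma 3. The machine halts iff $E_\Pi$ is inconsistent. It also halts iff $E_\Pi$ fails to refine the one-location automaton that allows everything except $\mathsf{win}$. ∎

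**Corollary 2.** *Let $G\subseteq\mathbb R_{\ge0}^n$ be tame. Consider timed automata with rational constants and any number of clocks, whose guards may also test membership and non-membership of a tuple of clocks in $G$. Their reachability problem is decidable iff $G$ is a Boolean combination of constraints $x_i\prec c$ and $x_i-x_j\prec c$ with $c\in\mathbb Q$.*

*Proof.* Such combinations give timed automata with diagonal constraints, for which reachability is decidable [3, 10]. For any other tame $G$, the set
$$X=\{(t_1,\dots,t_n,t):(t-t_1,\dots,t-t_n)\in G\}$$
is tame, invariant and not zonal. Translate the program of Lemma 6 into an automaton as in Appendix A.2, changing only the test for $X$. To perform that test, first compare each $t_i$ with $t$. If all $t_i\le t$, reset $n$ spare clocks at the times $t_i$ of one round and evaluate $G$ at time $t$. The action $\mathsf{win}$ is reachable iff the machine halts. ∎

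## 6 Consistency and memory

A *step* is an action or a delay in $(0,1]$. The *length* $\|w\|$ of a timed word is the least number of steps that compose it, namely $n+\sum_i\lceil d_i\rceil$. A suffix $w$ *separates* $u$ and $v$ if exactly one of $uw$ and $vw$ belongs to $L$. We write $u\equiv v$ if no suffix does.

**Definition 6.** $B$ is *$K$-bounded* if

- (B1) any two inequivalent words are separated by a suffix of length at most $K$;
- (B2) every word is equivalent to a word of length at most $K$.

**Theorem 3.** *Let $B$ be any specification that is not $K$-bounded for any $K$. Then the halting problem reduces to inconsistency of expressions $C\wedge M_1\wedge\dots\wedge M_6$ as in Lemma 3.*

We know nothing about the states of $B$, so we use distances between them as numbers. A *pair* consists of two boxes. A *ranking scheme* consists of a set $\mathcal P$ of possible contents of a pair, a set $\mathcal G\subseteq\mathcal P$ of *goals*, and the following program fragments.

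- A *loader*, controlled by Prover, starts both boxes. If it terminates without rejecting, the content is in $\mathcal P$.
- A loop-free *move*, which can be put under the control of either player, transforms a content in $\mathcal P$ into another.
- For each player, a terminating *goal test* ends the game. That player can win it if the content is in $\mathcal G$, and the opponent can win it otherwise.

The *rank* $\mathrm{rk}(P)\in\mathbb N\cup\{\infty\}$ is the least number of moves that take $P$ to a goal.

**Lemma 7.** *Suppose the loader of a ranking scheme can produce arbitrarily large finite ranks. From a two-counter machine one can compute a program with six boxes that Prover wins if the machine halts, and Refuter wins otherwise.*

*Proof.* An optimal move lowers a positive finite rank by exactly one. We let Prover make any number of moves after loading, so that she can produce every finite rank.

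A *race* between pairs $P$ and $Q$ repeats the following round. Refuter may claim that $Q$ is a goal, and then Prover may claim that $P$ is a goal. A claim ends the game with the claimant's goal test. If neither claims, Prover makes a move on $P$ and Refuter makes one on $Q$.

If $\mathrm{rk}(P)<\mathrm{rk}(Q)$, Prover wins by moving optimally, because $P$ reaches a goal strictly before $Q$ can. Otherwise Refuter wins. He moves optimally if $\mathrm{rk}(Q)$ is finite, and never claims if both ranks are infinite.

In a second kind of race, Prover may first make one extra move, and she has the first right to claim in every round. By the same argument, she wins if $\mathrm{rk}(P)$ is finite and at most $\mathrm{rk}(Q)+1$, and Refuter wins otherwise. Letting Refuter select a race therefore tests the assertion
$$\mathrm{Succ}(P,Q):\qquad \mathrm{rk}(Q)=\mathrm{rk}(P)+1<\infty,$$
since this is the conjunction of $\mathrm{rk}(P)<\mathrm{rk}(Q)$ and $\mathrm{rk}(Q)\le\mathrm{rk}(P)+1$.

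Use one pair for each counter and one spare pair. After each assertion by Prover, Refuter may either demand its test, which ends the game, or let it pass, which leaves the boxes untouched. Initially Prover loads both counter pairs and asserts that they are goals. Let $P$ be the pair of the counter that the current instruction concerns.

- For an increment, she loads the spare pair $Q$ and asserts $\mathrm{Succ}(P,Q)$.
- For the zero branch, she asserts that $P$ is a goal.
- For the nonzero branch with decrement, she loads $Q$ and asserts $\mathrm{Succ}(Q,P)$.

In the first and third cases, $P$ and $Q$ then exchange roles. The halting instruction accepts.

As long as all assertions are true, the ranks equal the counter values. If the machine halts, Prover wins by making only true assertions. If it does not, Refuter challenges the first false assertion. A play without one never accepts. ∎

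*Proof of Theorem 3.* Suppose first that (B1) fails for every $K$. Let $\mathcal P$ consist of the contents with equal phases. The loader lets Prover choose both starting phases and append arbitrary steps to each box, and then checks that the phases agree. She can load any two words, by starting each at minus its duration modulo $1$. A move appends the same step to both boxes. The goals are the contents in which exactly one word is in $L$, and this is tested by asking both boxes. The rank is the least length of a separating suffix, so its finite values are unbounded.

Now suppose that (B1) holds for some $K$. Then (B2) fails for every bound. Let $\mathcal P$ consist of all contents. The loader starts both boxes at phase $0$ and lets Prover put any word $v$ into the second. A move appends one step to the first box only. The goals are the contents with equal phases and equivalent words.

To test a goal, compare the phases, let the claimant's opponent append at most $K$ common steps, and ask both boxes. The claimant wins if the phases and the answers agree. This test is correct by (B1). The loaded pair has rank at most $\|v\|$, and at least the least length of a word equivalent to $v$. So finite ranks are again unbounded.

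In both cases, Lemmas 7 and 3 give the reduction. ∎

It remains to show that nothing else prevents $B$ from being an automaton.

**Theorem 4.** *If $B$ is $K$-bounded and all its timing constraints are zonal, then $B$ is equivalent to a periodic TIOA.*

*Proof.* Choose $h$, with $1/h$ a positive integer, such that the finitely many constraints $X_{\alpha,2K+1}$ with $|\alpha|\le2K+1$ use only constants in $h\mathbb Z$. Let $\Gamma$ be the group of increasing bijections $\gamma$ of $\mathbb R$ with $\gamma(t+h)=\gamma(t)+h$.

Two tuples lie in the same $\Gamma$-orbit iff they satisfy the same constraints $t_i-t_j\prec c$ with $c\in h\mathbb Z$. For the nontrivial direction, extend the map $t_i+jh\mapsto t_i'+jh$, for $j\in\mathbb Z$, piecewise linearly.

A *dated word* is a timed word with a starting time. The group $\Gamma$ acts on its starting time, action times and end time. This action preserves length. By the choice of $h$, it preserves membership in $L$ for words of length at most $2K+1$.

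*Step 1: $\Gamma$ preserves membership for all words.* We claim that for each dated word $u$ there is a dated word $u'$, with the same end time and $\|u'\|\le K$, such that $\gamma u\equiv\gamma u'$ for all $\gamma\in\Gamma$.

This is clear for empty words. Suppose it holds for $u$, and append a step $s$. Then $\gamma(us)\equiv\gamma(u's)$ for all $\gamma$. By (B2), $u's\equiv u''$ for some $u''$ of length at most $K$, which we date to have the same end time. Take any $\gamma$ and any $w$ with $\|w\|\le K$, dated to start where $\gamma(u's)$ ends. Then
$$\gamma(u's)\,w\in L\iff u's\,(\gamma^{-1}w)\in L\iff u''(\gamma^{-1}w)\in L\iff(\gamma u'')\,w\in L.$$
The outer equivalences hold because these words have length at most $2K+1$. By (B1), $\gamma(u's)\equiv\gamma u''$, which proves the claim. It follows that $\gamma u\in L$ iff $\gamma u'\in L$ iff $u'\in L$ iff $u\in L$.

*Step 2: residuals have finitely many orbits and have least supports.* The *residual* $\rho(u)$ consists of the end time of $u$ and its $\equiv$-class. By Step 1, $\gamma\rho(u)=\rho(\gamma u)$ is a well-defined action. By (B2), every residual comes from a word with at most $K+2$ time points and duration at most $K$. Hence the number $N$ of orbits is finite.

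A *residue* is an element of $\mathbb R/h\mathbb Z$, and we say that $\gamma$ fixes it if $\gamma$ fixes its representatives. Let $\rho$ have end time $t$. A finite set $A$ of residues *supports* $\rho$ if it contains the residue of $t$ and every $\gamma$ that fixes each element of $A$ fixes $\rho$. By (B2) there is a support of size at most $K+2$. We represent residues in $[t,t+h)$.

Suppose that $A$ and $A'$ support $\rho$, and let $a\in A\setminus A'$. We show that $A\setminus\{a\}$ supports $\rho$. Let $\gamma$ fix this set pointwise, with $\gamma a\ne a$. Choose $\delta\in\Gamma$ that fixes $A'$ and $A\setminus\{a\}$ pointwise and moves $a$ slightly towards $\gamma a$. Then $\delta a$ and $\gamma a$ lie in the same gap of $A$, so some $\eta\in\Gamma$ fixes $A$ pointwise and maps $\delta a$ to $\gamma a$. Now $\gamma$ and $\eta\delta$ agree on $A$, and therefore $\gamma\rho=\eta\delta\rho=\rho$.

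Thus supports are closed under intersection, and there is a least one, $\mathrm{supp}\,\rho$. It satisfies $\mathrm{supp}(\gamma\rho)=\gamma(\mathrm{supp}\,\rho)$.

A residual is determined by its orbit, end time and least support. Indeed, an element of $\Gamma$ that fixes $t$ and permutes the support preserves its order, and so fixes it pointwise. Consequently, at most $R=N2^{K+2}$ residuals with a given end time are supported by a given set of size at most $K+2$.

*Step 3: the table.* Let $u$ be a trace, dated from $0$, that is empty or ends with an action. Let $t$ be its end time and $A=\mathrm{supp}\,\rho(u)$. The location reached after $u$ records the orbit of $\rho(u)$. For each element of $A$, in their order in $[t,t+h)$, it also names a clock that was last reset at a time with that residue.

After a delay $d$, the view determines $\lfloor d/h\rfloor$ and the position of the residue of $t+d$ relative to $A$. Suppose that $u'$, with end time $t'$, and $d'$ give the same location and view. Some $\gamma$ maps $\rho(u)$ to $\rho(u')$. After composing it with an element that fixes $\mathrm{supp}\,\rho(u')$ pointwise, we may also assume $\gamma(t+d)=t'+d'$. Then
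$$\gamma\rho(ud)=\rho(u'd')\quad\text{and}\quad\gamma\rho(uda)=\rho(u'd'a)\quad\text{for all }a\in\Sigma.$$

So the location and view determine whether $ud\in L$, which we take as the invariant, and whether $uda\in L$, which we take as the condition for enabling $a$. They also determine the orbit of $\rho(uda)$. This residual is supported by $A$ together with the residue of $t+d$, and the location and view determine which of these residues its least support retains. We keep the corresponding clocks, and reset the first unused clock if a new residue is needed. Thus $K+3$ clocks besides $z$ suffice.

Finally we check ultimate periodicity. For $j\in\mathbb N$, take the residual of $u$ followed by the delay $jh$, and translate it by $-jh$. This translation commutes with all of $\Gamma$, so the result has end time $t$ and is supported by $A$. Hence the words $u\cdot(jh)$ fall into at most $R$ classes. Since $\equiv$ is a right congruence,
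$$u\cdot d\equiv u\cdot(d+R!\,h)\qquad\text{for all } d\ge Rh.$$
The corresponding residuals, also after a further action, differ by a translation by $R!\,h$. They therefore have the same orbit and support. All the data above are thus periodic in $\lfloor d/h\rfloor$ from $R$ onwards.

We have defined a table. By induction on the number of actions, its trace set is the prefix-closed set $L$. ∎

*Proof of Theorem 1.* Equivalent specifications are bisimilar, because they are deterministic, and all the operators respect bisimilarity. So statement 1 implies statements 2 and 3 by Lemma 1. Statement 3 implies statement 2, because $E$ is inconsistent iff $E^\Delta\le\bot$.

Suppose that statement 1 fails. By Theorem 4, either some timing constraint is not zonal, or $B$ is not $K$-bounded for any $K$. Theorem 2 or Theorem 3 then reduces the halting problem to inconsistency of expressions without pruning. ∎

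Corollary 1 follows, since in such a class these expressions can be evaluated effectively. Its last sentence follows from Lemma 1 and the fact that periodic TIOAs have semilinear timing constraints.

## 7 Concluding Remarks

Among tame specifications that can be renamed and preempted, the theory of [1] admits only a modest decidable extension: one may change the time unit and read clocks periodically. Any further tame feature requires giving up decidability or one of the closure properties, for instance by limiting how many components may use it.

Two questions remain open. The first is whether suspension can be removed from Theorem 1. It is used only in Theorem 3, so the classification of timing constraints does not depend on it. The second is how far tameness can be weakened. It is used only in Lemma 4, and Theorem 1 does not cover constraints such as $x\in\mathbb Q$.

## Appendix A Proofs

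### A.1 Omitted proof of Section 3

**Lemma 1.** *Periodic TIOAs are effectively closed, up to equivalence, under all the operators. Their consistency and refinement problems are decidable.*

*Proof.* We adapt the constructions of [1, 3, 9, 21].

*Conversion to a table.* Choose a rational $h$ that divides $1$ and all constants and moduli. Every atom is determined by the ordering of $0$ and the clock values modulo $h$, together with the integers $\lfloor x/h\rfloor$ up to a fixed threshold and modulo a fixed period. Add a fresh clock $z$ that every edge resets. Store the reduced integers, as they were just after the last action, in the location. The current value of $\lfloor x/h\rfloor$ is the old value plus $\lfloor z/h\rfloor$, plus one if $(x\bmod h)<(z\bmod h)$. Hence all guards and invariants depend only on the location and the view, as required.

In a table, the current view determines all views passed since the last action. So there is a guard $\mathrm{ok}$ stating that the invariant has held ever since that action. It is ultimately periodic, because beyond one threshold and one period no new reduced view occurs.

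*Conjunction, composition, renaming and restart.* For the first two, take the usual product and conjoin the invariants. Renaming is immediate. For restart, add edges to the initial location that reset all clocks.

*Quotient.* Convert $S$ and $T$ to tables, and strengthen their guards by the target invariants after reset. Give each product location the invariant $\mathrm{ok}_T\vee\neg\mathrm{ok}_S$. Valuations satisfying $\neg\mathrm{ok}_S$ represent the universal state, and from them every action leads to a universal location. Under $\mathrm{ok}_S$, the quotient rules for actions are Boolean combinations of the guards of $S$ and $T$.

*Suspension.* Add $\mathsf{hold}$ loops without resets, and convert to a table. Redirect each $\mathsf{hold}$ edge to a marked copy of its target. In this copy, while $z<1$, time passes freely, outputs are disabled, and inputs are loops without resets. For $z\ge1$, use the invariant and edges of the target, with $\lfloor z/h\rfloor$ replaced by $\lfloor z/h\rfloor-1/h$. This is correct because a delay of $1$ does not change any clock modulo $h$.

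*Consistency and pruning.* The consistent states form the greatest set $W$ with the following property. For each $q\in W$ there is $d\in[0,\infty]$ such that

- every finite delay of at most $d$ is possible from $q$, and leads to a state in $W$ whose input successors are all in $W$;
- if $d<\infty$, the state after delay $d$ has an output into $W$.

The consistent states have this property, with $d$ the waiting time of an implementation. Conversely, given $W$, an implementation chooses such a delay and output initially and after every action, and stores the remaining waiting time in its state.

A *region* of a table is a location together with a view, with $\lfloor z/h\rfloor$ reduced by the threshold and period. There are finitely many regions. States in the same region pass through the same sequence of regions as time elapses, and have action successors in the same regions. So $W$ is a union of regions, computable by fixpoint iteration. This decides consistency. If the initial state is in $W$, adding $W$ to the invariants gives the pruning.

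*Refinement.* Trace inclusion fails iff, after a common trace, the first automaton allows an action or delay that the second refuses. Using the guards $\mathrm{ok}$, this is a reachability question in the region graph of their product. ∎

### A.2 Omitted proof of Section 4

**Lemma 3 (abridged).** *For a box program, or an $X$-program for a timing constraint $X$, one can compute $C$ such that $E_\Pi$ is inconsistent if Prover wins and consistent if Refuter wins. For an $X$-program, Prover can win iff a trace of $E_\Pi$ contains $\mathsf{win}$.*

*Proof.* By invariance we may assume $I=[0,P)$. Time is divided into rounds $[nP,(n+1)P)$. The inputs of $C$ encode Prover's choices and are ignored when no such choice is due. All other actions, including those of the copies of $M$, are outputs of $C$. They are disabled except as described below.

To *force* an output means to stop time by an invariant and enable only that output. Outputs that are due at the same moment are forced one after another.

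*Variables and tests.* There is one clock for the rounds and one for each variable or phase. Whenever some of these clocks equal $P$, an auxiliary output is forced that resets them. A variable has value $x$ when its clock is reset at the times congruent to $x$ modulo $P$.

The order of these resets within a round reveals the order of the variables. At a time congruent to $y$, the clock of $x$ shows $(y-x)\bmod P$. Hence $x-y\prec c$ can be decided in one round by ordinary guards. Using the round clock for $y=0$ decides $x\prec c$.

*Choices.* A player has one full round to make a choice, Prover by an input and Refuter by an output. The name of the action selects a branch. For a real choice, the action resets the clock of the variable, so that its time selects the value. A player who lets the round pass loses.

*Tests for $X=X_{\alpha,H}$.* First test $x_0\le\dots\le x_{n+1}\le x_0+H$, and answer negatively if this fails. Otherwise, within one round, force $\mathsf{restart}$ at $x_0$, each $a_i$ at $x_i$, and $\mathsf{ask}$ at $x_{n+1}$. Then stop time, enable $\mathsf{yes}$ and $\mathsf{no}$, and branch on the one that occurs. By Lemma 2, only the correct answer is possible.

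*Boxes.* Here $P=1$. Once box $j$ has been started, force $\mathsf{hold}_j$ at every time congruent to $\varphi_j$. At each such time the previous suspension has just expired, so no time passes for this copy of $M$.

- To feed or ask the box, force the corresponding action just before one of these holds. An answer is collected as above.
- For $\mathrm{run}(j,x)$, omit one hold. At the first strictly later time congruent to $x$, force $\mathsf{hold}_j$ and reset the clock of $\varphi_j$.
- For $\mathrm{start}(j,x)$, force $\mathsf{restart}_j$ and then $\mathsf{hold}_j$ at a time congruent to $x$, and reset the clock of $\varphi_j$.

Thus the $j$-th copy of $M$ has read exactly $w_j$ since its last restart.

*End of a play.* Acceptance forces $\mathsf{win}$ and enters a location that allows neither outputs nor positive delays. Rejection enters a location with no outputs and no invariant.

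The copies of $M$ block no delay, and no action other than $\mathsf{yes}$ and $\mathsf{no}$. Each instruction takes boundedly many rounds and outputs. So, up to ignored inputs, the runs of $E_\Pi$ are the plays of $\Pi$ in which a player may also resign. This proves the assertion about $\mathsf{win}$.

Suppose that Refuter has a winning strategy. Take as states the traces that follow it. Let time pass exactly until the next forced or chosen output, and enable that output only then. The location after $\mathsf{win}$ is never reached, so this defines an implementation that refines $E_\Pi$.

Suppose that Prover has a winning strategy and that an implementation refines $E_\Pi$. Until the play ends, the implementation cannot delay indefinitely, so it must keep producing the permitted outputs. Read Refuter's choices from these outputs, and supply inputs according to Prover's strategy. After finitely many instructions $\mathsf{win}$ occurs. The implementation can then neither delay nor produce an output, which contradicts Definition 1. ∎
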